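\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\be{{\mathbf e}}
\def\bg{{\mathbf g}}
\def\bm{{\mathbf m}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bN{{\mathbf N}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bU{{\mathbf U}}
\def\bphi{{\boldsymbol\phi}}
\def\bdel{{\boldsymbol\delta}}
\def\bxi{{\boldsymbol\xi}}
\def\bth{{\boldsymbol\theta}}
\newcommand{\rms}[1]{\left\|#1\right\|_{L^2}}

\begin{document}

\title{Stochastic Optimization of Strongly Convex Functions on Rarely Connected Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
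\maketitle

\begin{abstract}
We determine how often a time-varying directed network must be connected for its nodes to minimize a strongly convex sum, from noisy subgradients, at the centralized rate. Let $t_k$ be the time by which the network has been strongly connected $k$ times. The known $O((\ln t)/t)$ and $O(1/t)$ rates for stochastic gradient-push assume that the differences $t_{k+1}-t_k$ are bounded. We prove that the rate $O(1/t)$ is attainable if and only if the ratios $t_{k+1}/t_k$ are bounded; neither smoothness nor bounded iterates are needed. For functions with Lipschitz gradients, the optimal centralized constant is attainable if and only if $t_{k+1}/t_k\to1$. In dimension $d$, it is then attained with messages of $2d+8$ numbers and no knowledge of the network.
\end{abstract}

\section{Introduction}

This paper concerns $n$ nodes that must find the minimizer of $F=f_1+\cdots+f_n$ over $\R^d$, when node $i$ can only draw noisy subgradients of $f_i$. The links between the nodes are one-way and change with time. In a network of mobile or intermittently powered devices, some nodes may be out of contact for long and unpredictable periods. We ask how long these periods can be before the convergence rate suffers.

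Nedi\'c and Olshevsky \cite{NO} combined stochastic gradient steps with the push-sum protocol of \cite{KDG}. For strongly convex functions and bounded noise they proved an $O((\ln t)/t)$ rate, provided that the gradients are Lipschitz or the iterates stay bounded, and they asked for $O(1/t)$. For Lipschitz gradients, Spiridonoff, Olshevsky and Paschalidis \cite{SOP} obtained the mean squared error $\sigma^2/(\mu^2t)+O(t^{-3/2})$, where $\sigma^2$ is the sum of the noise variances and $\mu$ is the sum of the strong convexity constants. The leading term is that of a centralized method. Lin and Liu \cite{LL} gave another $O(1/t)$ analysis of stochastic gradient-push. All of these results assume that the network is strongly connected over every $B$ steps, for a fixed $B$. Gradient-push needs an assumption of this kind: its error can diverge when $B$ grows like $\ln t$ (Section~\ref{sec:example}).

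We replace this assumption by conditions that are both necessary and sufficient. Let $t_k$ be the time by which the network has been strongly connected $k$ times.
\begin{itemize}
\item The rate $O(1/t)$ is attainable exactly when $t_{k+1}/t_k$ is bounded. Thus it is enough to be connected on the order of $\ln t$ times by time $t$, instead of on the order of $t$ times. This holds for all strongly convex functions, with no condition on their smoothness or growth and no assumption on the iterates.
\item For Lipschitz gradients, the error $(1+o(1))\sigma^2/(\mu^2t)$ is attainable exactly when $t_{k+1}/t_k\to1$. If the gaps near time $t$ have length of order $t^\gamma$, with $0<\gamma<1$, then the best possible remainder has order $t^{\gamma-2}$.
\end{itemize}
The protocols that attain these rates are different from gradient-push. We state their costs in Section~\ref{sec:results}.

Recent rates for strongly convex problems, smooth \cite{Alg} or nonsmooth \cite{KBGF,DG,WYD}, concern fixed networks or networks that mix at a uniform speed. Unbounded gaps have been studied for push-sum averaging when they grow slowly \cite{OPS} or are random \cite{RGLT}. With a central server, unbounded delays have been treated for exact gradients \cite{MIM} and for an objective shared by all workers \cite{Zhou}. We know of no earlier characterization of the graph sequences on which either of the two rates above is possible.

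Several of our tools are borrowed. Passing a token through the nodes is the idea behind incremental methods \cite{RN}, and flooding by priority, with a leader that admits nodes one at a time, follows \cite{KLO}. Our smooth method is a form of dual averaging \cite{Nes,Xiao}; for delayed stochastic gradients see \cite{AD}. Our nonsmooth method uses the volume argument for cutting planes and the median of means, both found in \cite{NY}. Cutting planes with noisy gradients are studied in \cite{MOSZ}, and stochastic optimization with few rounds of adaptivity in \cite{DRY}. For anonymous nodes we use the counting argument of Di Luna and Viglietta \cite{DV,Vig}.

Section~\ref{sec:results} gives the model, the protocols and the results, which are proved in Sections~\ref{sec:p1}--\ref{sec:p4}. Section~\ref{sec:example} contains the example on gradient-push, and Section~\ref{sec:concl} lists open questions.

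\noindent{\bf Notation}: Vectors in $\R^d$ are bold, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. For a random vector, $\rms{\bx}=(\E\|\bx\|^2)^{1/2}$. For $K\subset\R^d$ we write $|K|=\mathrm{vol}(K)^{1/d}$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

\section{Problem, Algorithms and Main Results}\label{sec:results}

There are $n\ge2$ nodes, and their task is to
\[
\text{minimize } F(\bz)=\sum_{i=1}^nf_i(\bz)\quad\text{over }\bz\in\R^d .
\]
At step $t=1,2,\ldots$, node $i$ chooses one point $\bu$ and observes
\[
\bg_i(t)=\nabla f_i(\bu)+\bN_i(t),
\]
where $\nabla f_i(\cdot)$ is a fixed measurable choice of subgradient. The node then broadcasts one message to its out-neighbors in a directed graph $G(t)$, and forms an estimate $\bz_i(t+1)$. The graph sequence is arbitrary, but fixed in advance.

\begin{assumption}\label{as:1}
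(a) Each $f_i:\R^d\to\R$ is $\mu_i$-strongly convex, where $\mu_i\ge0$ is known to node $i$, and $\mu=\sum_i\mu_i>0$.
(b) Given the past, the vectors $\bN_1(t),\ldots,\bN_n(t)$ are independent, have mean zero, and have second moments at most $\sigma_1^2,\ldots,\sigma_n^2$.
\end{assumption}

We write $\sigma^2=\sum_i\sigma_i^2$ and denote the minimizer of $F$ by $\bz^*$.

To measure connectivity, put $t_0=0$, and let $t_{k+1}$ be the least $t>t_k$ for which the union of $G(t_k+1),\ldots,G(t)$ is strongly connected. We call $(t_k,t_{k+1}]$ a \emph{window} and set
\[
B(t)=\max\{t_{k+1}-t_k:\ t_k<t\}.
\]
Every condition that we place on the $t_k$ includes the requirement that they all be finite. The assumption in \cite{NO} is that $B(t)$ is bounded. The condition $t_{k+1}/t_k\to1$ is equivalent to $B(t)=o(t)$.

\smallskip\noindent\emph{The token.} A link may be present only once in a long window, so a single message must be able to carry its full weight. We therefore relay a token instead of splitting mass. The nodes have distinct \emph{tags}, for which independent uniform draws from $[0,1]$ will do. Theorem~\ref{thm:anon} below treats nodes without tags.

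Each node stores a \emph{root tag}, a \emph{token} and a \emph{request}, and broadcasts all three at every step. It may also hold a \emph{seat} number. A token consists of a serial number, a size $q$, an addressee in $\{1,\ldots,q\}$, a guest tag and a payload. A request is a pair (size, tag), and requests are ordered lexicographically. Initially, each node uses its own tag as root tag, has seat $1$ and request $(0,0)$, and holds a token with serial number $0$, size $1$, addressee $1$, itself as guest and zero payload. After receiving its messages, a node applies the following rules.
\begin{enumerate}
\item If it hears root tags larger than the one it stores, it adopts the largest, gives up its seat, and erases its token and request. It ignores all messages whose root tag differs from the one it now stores.
\item Among its own and the received tokens, it keeps the one with the largest serial number. It also keeps the largest request.
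\item Suppose that it has no seat and its token has size $q$. If it is the guest, it takes seat $q$. Otherwise it raises its request to at least $(q,\text{own tag})$.
\item If its seat is the addressee, it \emph{serves} the token: it updates the payload, increases the serial number by one, and advances the addressee cyclically in $\{1,\ldots,q\}$. If it has seat $1$ and holds a request $(q,u)$, where $q$ is the current size, it first makes $u$ the guest and increases $q$ by one.
\end{enumerate}
A service may be instantaneous, or it may last several steps, during which the old token is rebroadcast. The node in seat $1$ is the \emph{root}. A \emph{tour} runs from the start of one service by the root to the start of its next service.

\smallskip\noindent\emph{General functions.} In our first protocol, each tour estimates subgradients of $F$ on a grid. The root turns these estimates into cuts that localize $\bz^*$. It weakens the old cuts after every tour, so that a cut spoiled by noise is eventually forgotten. Section~\ref{sec:p1} gives the details.

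\begin{theorem}\label{thm:main}
There is a protocol, using no knowledge of $n$, the graphs or the out-degrees, with the following property. If Assumption~\ref{as:1} holds and $\sup_{k\ge1}t_{k+1}/t_k<\infty$, then for all $i$ and all $t\ge t_*$,
\[
\E\Big[F(\bz_i(t))-F(\bz^*)+\sum_{j=1}^n\mu_j\|\bz_j(t)-\bz^*\|^2\Big]\le\frac Ct .
\]
The time $t_*$ and the number of reals per message are bounded in terms of $d$ and the graph sequence. The constant $C$ depends in addition only on the $\mu_i$, the $\sigma_i$, and upper bounds on $\|\bz^*\|$ and on the subgradients of $F$ in the ball of radius $\|\bz^*\|+1$ about the origin.
\end{theorem}

The error criterion is that of \cite[Theorem 1]{NO}. Relative to that theorem, we have removed the logarithm, the bound on the gaps, the boundedness of the iterates and the boundedness of the noise. The protocol shows what is possible and is not meant to be practical, since our bounds on $C$ and on the message length grow faster than exponentially in $d$. Because $d$ is fixed, there is no conflict with the dimension-free communication lower bounds of \cite{KBGF}.

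\smallskip\noindent\emph{Smooth functions.} A much lighter protocol is available under the following assumption.

\begin{assumption}\label{as:2}
Each $f_i$ has an $M_i$-Lipschitz gradient, with $M_i>0$ and $M_i\ge\mu_i$, and $\|\nabla f_i(\mathbf 0)\|\le L$, with $L>0$.
\end{assumption}

Put $M=\sum_iM_i$ and $\kappa=M/\mu$. In the \emph{running-average protocol}, node $i$ samples at its current estimate, starting from $\bz_i(1)=\mathbf 0$, and maintains
\begin{equation}\label{eq:m}
\bm_i(t)=\frac1t\sum_{s=1}^t\big(\mu_i\bz_i(s)-\bg_i(s)\big).
\end{equation}
The payload is a triple $(\mathbf s,\nu,\bz)$ and services are instantaneous. A node that serves at step $t$ adds $(\bm_i(t),\mu_i)$ to $(\mathbf s,\nu)$. Before doing so, the root sets $\bz=\mathbf s/\nu$ if $\nu>0$, and resets $(\mathbf s,\nu)$ to zero. Every node takes the vector $\bz$ in its token as $\bz_i(t+1)$.

To see why long gaps are harmless, note that an isolated node does not drift toward the minimizer of its own function. It only refines $\bm_i$. Over $\ell$ steps this average changes by about $\sqrt\ell/t$, which is small compared with the statistical error $1/\sqrt t$ whenever $\ell=o(t)$.

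\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\limsup_tB(t)/t<1/(150n^2\kappa^{3/2})$. Then the running-average protocol satisfies, for all $i$ and $t$,
\[
\E\|\bz_i(t)-\bz^*\|^2\le\frac{\sigma^2}{\mu^2t}+\frac C{t^2}\Big(B(t)+\sum_{s=1}^t\frac{B(s)}s\Big),
\]
where $C$ depends only on the graph sequence, $L$, and the $\mu_i,M_i,\sigma_i$.
\end{theorem}

Here a message has $2d+8$ numbers and a node stores $O(d)$ numbers. The remainder is $o(1/t)$ whenever $B(t)=o(t)$. It is $O(t^{\gamma-2})$ when $B(t)=O(t^\gamma)$ with $0<\gamma<1$. For bounded gaps it is $O((\ln t)/t^2)$, compared with $O(t^{-3/2})$ in \cite{SOP}.

We turn to the converse. Fix $L$ and the $\mu_i,M_i,\sigma_i$, with $\sigma_{\min}=\min_i\sigma_i>0$. For a given protocol and graph sequence, let $\mathcal R(t)$ be the supremum of $\max_i\E\|\bz_i(t)-\bz^*\|^2$ over all problems satisfying Assumptions~\ref{as:1} and~\ref{as:2}.

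\begin{theorem}\label{thm:lower}
Let $1\le s<t$, and suppose that the union of $G(s+1),\ldots,G(t-1)$ is not strongly connected. Then every protocol, even one that knows the graphs and sends unlimited messages, has
\[
\mathcal R(t)\ge\frac{V}{\mu^2(1+\pi^2V/L^2)},\qquad\text{where } V=\frac{\sigma^2}t+\sigma_{\min}^2\Big(\frac1s-\frac1t\Big).
\]
\end{theorem}

One may always take $s=t_k$ and $t=t_{k+1}$ for $k\ge1$. If $t_{k+1}-t_k$ has order $t_k^\gamma$ with $0<\gamma<1$, this shows that the remainder $t^{\gamma-2}$ cannot be improved. Together, the three theorems give our main result.

\begin{corollary}\label{cor:iff}
For every graph sequence:

(a) some protocol has $\mathcal R(t)=O(1/t)$ if and only if $\sup_{k\ge1}t_{k+1}/t_k<\infty$;

(b) some protocol has $t\,\mathcal R(t)\to\sigma^2/\mu^2$ if and only if $t_{k+1}/t_k\to1$. No protocol has a smaller limit.
\end{corollary}

Gradient-push uses out-degrees but no tags. Our last theorem shows that Corollary~\ref{cor:iff} remains true in that model, where the protocol is given a rough bound on the network.

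\begin{theorem}\label{thm:anon}
Suppose that the nodes are anonymous and deterministic, that they know their current out-degrees, and that Assumption~\ref{as:1} holds.

(a) If they know an integer $\rho\ge\max\{n,\,t_1,\,\sup_{k\ge1}t_{k+1}/t_k\}$, they can attain the bound of Theorem~\ref{thm:main}, with constants that also depend on $\rho$.

(b) Let Assumption~\ref{as:2} hold as well. If they know a nondecreasing sequence of positive integers $b(t)=o(t)$ with $B(t)=O(b(t))$, they can attain $\mathcal R(t)\le(1+o(1))\sigma^2/(\mu^2t)$ with messages of $d+O(1)$ numbers.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

We first show that a tour needs a bounded number of windows, however long they are. Under the hypothesis of the theorem, a tour then multiplies the elapsed time by a bounded, though possibly large, factor $\Gamma$. The main step is a scheme that keeps pace with any such factor while using only one round of queries per tour.

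Throughout, we condition on the tags. Only their order matters, so there are finitely many cases. We follow the tokens whose root tag is the largest tag. The other tokens never affect them.

\begin{lemma}\label{lem:token}
Suppose that all $t_k$ are finite.

(a) There is one token for each serial number, and a tour of size $q$ is served once by each of $q$ distinct nodes.

(b) If a token is created by step $t_k$, then by step $t_{k+n-1}$ every node holds it or a later token, and its service has begun.

(c) The size eventually equals $n$. If services are instantaneous, this happens by step $t_{2n^3}$, and a tour that starts by step $t_k$ ends by step $t_{k+n(n-1)}$.
\end{lemma}

\begin{pf}
(a) We use induction on the serial number. A token can be extended only by the holder of one seat, and only once, so it suffices to check that every guest is a new node. The request $(q,u)$ originates at node $u$, at a time when it has no seat and holds a token of size $q$ whose guest it is not. All tokens of size $q$ have the same guest, and all earlier guests served before such a token existed. Hence $u$ is new.

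(b) The set of nodes holding the given token or a later one never shrinks. Unless it contains all nodes, an edge leaves it during each window, and it grows. If $q=1$, the root serves its own token at the next step.

(c) The bound on a tour follows by applying (b) at most $n$ times. Suppose that a token of size $q<n$ exists by step $t_k$. Unless the size has grown, a node without a seat holds a request $(q,\cdot)$ by step $t_{k+n-1}$. By the argument for (b), the root holds one by step $t_{k+2(n-1)}$, and its next service increases the size. With instantaneous services, each increase therefore takes at most $(n+2)(n-1)\le2n^2$ windows.
\end{pf}

We now define the scheme run by the root. Fix $\Gamma\ge2$ and deterministic numbers $T_r\ge1$ with $T_0=T_1$ and $T_{r-1}\le T_r\le\Gamma T_{r-1}$. Put
\[
\Lambda=4\Gamma^7,\qquad\eta=\frac1{4\Lambda^2},\qquad h=\frac14\Big(\frac\eta{d^2}\Big)^d .
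\]
We use John's theorem \cite{John}: a convex body in $\R^d$ is contained in the $d$-fold dilation of its largest inscribed ellipsoid about the center of that ellipsoid.

The scheme maintains a convex function $\psi_r\ge0$ and an output $\bx_r$, starting from $\psi_0(\bu)=\frac\mu4\|\bu\|^2$ and $\bx_0=\mathbf 0$. Write
\[
a_r=1+\min\psi_r,\qquad K_r=\{\psi_r\le2a_r\},\qquad W_r=\{\psi_{r-1}\le4\Lambda a_{r-1}\}.
\]
Stage $r\ge1$ has three parts.
\begin{enumerate}
\item Choose affine \emph{stage coordinates} in which $W_r$ contains the unit ball and lies in the concentric ball of radius $d$. Let $Y_r$ consist of the points of the latter ball whose stage coordinates lie in $(h/\sqrt d)\mathbb Z^d$. Their number $J$ depends only on $d$ and $\Gamma$.
\item For each $\by\in Y_r$, obtain an estimate $\hat\bg(\by)=\nabla F(\by)+\bxi(\by)$ of the subgradient $\nabla F(\by)=\sum_i\nabla f_i(\by)$. In the original coordinates, set
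\[
\psi_r(\bu)=\max\Big\{\frac{\psi_{r-1}(\bu)}2,\ \ T_r\max_{\by\in Y_r}\Big[\hat\bg(\by)'(\bu-\by)+\frac\mu4\|\bu-\by\|^2\Big]\Big\}.
\]
\item Call the stage a \emph{success} if $a_r\le\Lambda a_{r-1}$ and $|K_r|\ge\eta|W_r|$. In that case let $\bx_r$ be the center of the largest ellipsoid inscribed in $K_r$. Otherwise let $\bx_r=\bx_{r-1}$.
\end{enumerate}
Since $\psi_r\ge2^{-r}\psi_0$, the sets $K_r$ and $W_r$ are convex bodies. Let
\[
\Delta(\bu)=F(\bu)-F(\bz^*),\qquad \zeta_r=\frac{T_r}\mu\max_{\by\in Y_r}\|\bxi(\by)\|^2 .
\]

\begin{lemma}\label{lem:cuts}
If $\sup_r\E\zeta_r^2<\infty$, then $\E\Delta(\bx_r)\le C/T_r$ for all $r$.
\end{lemma}

\begin{pf}
The idea is that a success produces a good point, while a long run of failures would make $K_r$ too small in comparison with the level sets of $F$. Define
\[
p_r=\frac{|K_r|}{a_r^2},\qquad v(x)=|\{\Delta\le x\}|,\qquad X_0=1+\frac\mu2\|\bz^*\|^2,\qquad X_r=\frac{1+X_{r-1}}2+\zeta_r .
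\]
Then $X_r\ge\max\{1,\zeta_r\}$ and $\sup_r\E X_r^2<\infty$. For $x>0$ we have $0<v(x)<\infty$, and convexity gives $v(cx)\le cv(x)$ for $c\ge1$.

Let $\mathbf c_r$ minimize $\psi_r$. If $b\ge a_r$ and $\psi_r(\bu)\le b$, then convexity gives $\psi_r(\mathbf c_r+\frac{a_r}b(\bu-\mathbf c_r))\le2a_r$. Thus
\begin{equation}\label{eq:dilate}
\{\psi_r\le b\}\subset\mathbf c_r+\frac b{a_r}(K_r-\mathbf c_r)\qquad\text{for }b\ge a_r .
\end{equation}

\emph{Step 1: a lower bound on $p_r$.} Strong convexity and the inequality $\bxi'\bv\le\|\bxi\|^2/\mu+\mu\|\bv\|^2/4$ give
\[
\hat\bg(\by)'(\bu-\by)+\frac\mu4\|\bu-\by\|^2\le F(\bu)-F(\by)+\frac{\|\bxi(\by)\|^2}\mu\le\Delta(\bu)+\frac{\zeta_r}{T_r}.
\]
Also $\psi_0\le\frac\mu2\|\bz^*\|^2+\Delta$. By induction,
\begin{equation}\label{eq:psi}
\psi_r\le X_r-1+T_r\Delta .
\end{equation}
In particular, $a_r\le X_r$ and $\{\Delta\le1/T_r\}\subset\{\psi_r\le X_r\}$. By \eqref{eq:dilate},
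\begin{equation}\label{eq:low}
v(1/T_r)\le\frac{X_r}{a_r}|K_r|\le X_r^2p_r .
\end{equation}

\emph{Step 2: a failure decreases $p_r$.} From $\psi_r\ge\psi_{r-1}/2$ we get $a_r\ge a_{r-1}/2$ and $K_r\subset\{\psi_{r-1}\le4a_r\}$. If $a_r>\Lambda a_{r-1}$, then \eqref{eq:dilate} gives $|K_r|\le(4a_r/a_{r-1})|K_{r-1}|$, so $p_r\le4p_{r-1}/\Lambda$. If $|K_r|<\eta|W_r|$, then \eqref{eq:dilate} gives $|K_r|\le4\Lambda\eta|K_{r-1}|=|K_{r-1}|/\Lambda$, and again $p_r\le4p_{r-1}/\Lambda$. Hence
\begin{equation}\label{eq:fail}
p_r\le\Gamma^{-7}p_{r-1}\qquad\text{if stage $r$ is not a success.}
\end{equation}

\emph{Step 3: a success.} We claim that at a success, with $A=1+4d/h$,
\begin{equation}\label{eq:succ}
T_r\Delta(\bx_r)\le AX_r,\qquad p_r\le A^2X_r\,v(1/T_r).
\end{equation}
Let $\|\cdot\|_r$ be the Euclidean norm of the stage coordinates, and let $\mathcal B(\bx,s)$ denote its balls. Since $a_r\le\Lambda a_{r-1}$, we have $K_r\subset W_r$, so $K_r$ lies in a ball of radius $d$. In stage coordinates, the semi-axes of the largest ellipsoid inscribed in $K_r$ are at most $d$, and by John's theorem their product is at least $(\eta/d)^d$. Each of them is therefore at least $4h$, and $\mathcal B(\bx_r,4h)\subset K_r$.

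Take $\by\in Y_r\cap\mathcal B(\bx_r,2h)$. For $\bu\in\mathcal B(\by,2h)\subset K_r$ we have $T_r\hat\bg(\by)'(\bu-\by)\le\psi_r(\bu)\le2a_r$. Consequently,
\[
T_r\hat\bg(\by)'\bv\le\frac{a_r}h\|\bv\|_r\qquad\text{for all }\bv .
\]
By \eqref{eq:psi} and \eqref{eq:dilate}, $\|\bz^*-\mathbf c_r\|_r\le2dX_r/a_r$. Since $\|\by-\mathbf c_r\|_r\le2d$, it follows that $\|\by-\bz^*\|_r\le4dX_r/a_r$. Strong convexity now gives
\[
\Delta(\by)\le\nabla F(\by)'(\by-\bz^*)-\frac\mu2\|\by-\bz^*\|^2\le\hat\bg(\by)'(\by-\bz^*)+\frac{\|\bxi(\by)\|^2}{2\mu}\le\frac{AX_r}{T_r}.
\]
The cubes of the grid have diameter $h$, so the convex hull of these points $\by$ contains $\mathcal B(\bx_r,h)$. Thus $\Delta\le AX_r/T_r$ on that ball, which proves the first claim. The second follows from
\[
p_r\le|K_r|\le\frac dh|\mathcal B(\bx_r,h)|\le A\,v(AX_r/T_r)\le A^2X_r\,v(1/T_r).
\]

We count stage $0$ as a success, and enlarge $A$ so that \eqref{eq:succ} also holds for $r=0$. This requires only an upper bound on $\Delta(\mathbf 0)$ and a lower bound on $v(1/T_0)$. Both follow from the bounds named in Theorem~\ref{thm:main}.

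\emph{Step 4: conclusion.} Let $r-j$ be the last success up to stage $r$. By \eqref{eq:low}, \eqref{eq:fail} and \eqref{eq:succ},
\[
v(1/T_r)\le X_r^2\,\Gamma^{-7j}A^2X_{r-j}\,v(1/T_{r-j})\le A^2\Gamma^{-6j}X_r^2X_{r-j}\,v(1/T_r).
\]
Taking cube roots, we get $\Gamma^{2j}\le AX_r^{2/3}X_{r-j}^{1/3}$. Since $\bx_r=\bx_{r-j}$,
\[
T_r\Delta(\bx_r)\le A\Gamma^jX_{r-j}\le A^2\Gamma^{-j}X_r^{2/3}X_{r-j}^{4/3}\le A^2\sum_{l=0}^r\Gamma^{-l}X_r^{2/3}X_{r-l}^{4/3}.
\]
By H\"older's inequality, the expectation of the right side is at most $2A^2\sup_s\E X_s^2$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
We first complete the description of the protocol. In a tour that starts at step $T$, every service lasts exactly $T$ steps. The payload carries $T$ and the latest output, which every node uses as its estimate. It also collects the sum of the $\mu_i$.

The root keeps a guess $\Gamma$, initially $2$. When a tour runs from step $T$ to a step $T'>\Gamma T$, the root doubles $\Gamma$. After such a tour, and after any tour in which a guest was admitted, it restarts the scheme with the collected sum in place of $\mu$. It performs one stage, with $T_r=T$, in each tour for which $T\ge5J$ and the previously collected sum is positive.

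During a stage, the payload also carries $Y_r$ and one partial sum for each $\by\in Y_r$. A serving node draws five consecutive batches of $\lfloor T/(5J)\rfloor$ samples at each $\by$, and adds the coordinatewise median of the five batch means to the partial sum. The completed sum is $\hat\bg(\by)$.

The timing of the tours depends neither on the samples nor on $\Gamma$. Let $\rho=\sup_{k\ge1}t_{k+1}/t_k$. By Lemma~\ref{lem:token}(b), the service of a token created at a step $s\ge t_1$ begins by step $\rho^ns$. A service at most doubles the elapsed time. Hence $T'\le(2\rho^n)^nT$ once $T\ge t_1$. Together with Lemma~\ref{lem:token}(c), this shows that there is a last restart, at a deterministic time. After it, all $n$ nodes take part, $\Gamma$ and $J$ are fixed, and the stages satisfy $2T_r\le T_{r+1}\le\Gamma T_r$.

Next we check the moment condition. Let $w=\sigma_i^2/\lfloor T_r/(5J)\rfloor\le10J\sigma_i^2/T_r$. A coordinate of the median at node $i$ errs by more than $x$ only if three of the five batch means do. By Chebyshev's inequality and successive conditioning, this has probability at most $10(w/x^2)^3$. Integrating, the fourth moment of the error is at most $21w^2$. There are $n$ nodes, $d$ coordinates and $J$ points, so $\sup_r\E\zeta_r^2<\infty$, and Lemma~\ref{lem:cuts} applies.

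The output $\bx_r$ is computed at step $T_{r+1}$ and has reached every node by step $T_{r+2}$. For $T_{r+2}<t\le T_{r+3}$, the estimate $\bz_i(t)$ is therefore $\bx_r$ or $\bx_{r+1}$, and which of the two it is does not depend on the samples. Since $t\le\Gamma^3T_r$, we obtain $\E\Delta(\bz_i(t))\le C/t$ for every $i$. The inequality $\mu\|\bz-\bz^*\|^2\le2\Delta(\bz)$ bounds the remaining terms.
\end{pf}

\section{Proof of Theorem \ref{thm:smooth}}\label{sec:p2}

If the nodes always had the current averages \eqref{eq:m}, they would be running centralized dual averaging. We show that averages which are $\ell$ steps old change the mean squared error by a relative amount of order $\ell/t$. The lemma below does not depend on how the averages are delivered.

\begin{lemma}\label{lem:lag}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let node $i$ sample at $\bz_i(t)$, and let $\epsilon_0=\kappa^{-3/2}/50$. Suppose that there is an integer $T\ge\kappa+1$ such that $\rms{\bz_i(t)}\le C$ for $t<T$, while for $t\ge T$,
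\[
\bz_i(t)=\frac1\mu\sum_{j=1}^n\bm_j(\tau_{ij}(t)),\qquad t-\ell(t)\le\tau_{ij}(t)\le t-1,
\]
with deterministic integers $\tau_{ij}(t)$ and $\ell(t)\le\epsilon_0t$. Then for $t\ge T$,
\[
\E\|\bz_i(t)-\bz^*\|^2\le\frac{\sigma^2}{\mu^2t}+\frac{C\,(\ell(t)+H(t))}{t^2},\qquad\text{where } H(t)=1+\sum_{s=T}^t\frac{\ell(s)}s .
\]
\end{lemma}

\begin{pf}
Put $\be_j(t)=\bz_j(t)-\bz^*$ and
\[
\bphi_j(t)=\nabla f_j(\bz_j(t))-\nabla f_j(\bz^*)-\mu_j\be_j(t).
\]
The function $f_j-\frac{\mu_j}2\|\cdot\|^2$ is convex and has an $M_j$-Lipschitz gradient. Hence
\begin{equation}\label{eq:coco}
\|\bphi_j\|\le M_j\|\be_j\|,\qquad\bphi_j'\be_j\ge\|\bphi_j\|^2/M_j .
\end{equation}
Define
\[
\bP_j(t)=\frac1t\sum_{s\le t}\bphi_j(s),\qquad\bQ_j(t)=\frac1t\sum_{s\le t}\bN_j(s),\qquad\bU(t)=-\sum_j(\bP_j+\bQ_j)(t).
\]
Then $\bm_j=\mu_j\bz^*-\nabla f_j(\bz^*)-\bP_j-\bQ_j$. Since $\sum_j\nabla f_j(\bz^*)=\mathbf 0$, we have for $t\ge T$
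\begin{equation}\label{eq:e}
\mu\be_i(t)=-\sum_j(\bP_j+\bQ_j)(\tau_{ij}(t))=\bU(t-1)+\bdel_i(t),
\end{equation}
where the last equality defines $\bdel_i(t)$. Let $Z(t)=\max_{j,\,s\le t}\sqrt s\rms{\be_j(s)}$, which is finite by induction on $t$.

\emph{Step 1: the effect of the lag.} Fix $t\ge T$, write $\epsilon=\ell(t)/t$, and let $t-\ell(t)\le\tau\le\tau'\le t-1$, so that $\tau\ge t/2$. By \eqref{eq:coco}, $\rms{\bphi_j(s)}\le M_jZ(t-1)/\sqrt s$ for $s<t$, and so $\rms{\bP_j(\tau)}\le2M_jZ(t-1)/\sqrt\tau$. The identity
\[
\bP_j(\tau')-\bP_j(\tau)=\frac1{\tau'}\sum_{\tau<s\le\tau'}\big(\bphi_j(s)-\bP_j(\tau)\big)
\]
then gives
\begin{equation}\label{eq:P}
\rms{\bP_j(\tau')-\bP_j(\tau)}\le9\epsilon M_jZ(t-1)/\sqrt t .
\end{equation}
The noise vectors are orthogonal in $L^2$ across nodes and times. Therefore
\[
\E\|\bQ_j(\tau')-\bQ_j(\tau)\|^2\le\sigma_j^2\Big(\frac1\tau-\frac1{\tau'}\Big)\le\frac{4\epsilon\sigma_j^2}t,
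\]
and these differences are orthogonal for different $j$. Summing over $j$,
\begin{equation}\label{eq:delta}
\sqrt t\rms{\bdel_i(t)}\le\beta(t):=9\epsilon MZ(t-1)+2\sigma\sqrt\epsilon .
\end{equation}

\emph{Step 2: a recursion.} We have $t\bU(t)=(t-1)\bU(t-1)-\sum_j\bphi_j(t)-\sum_j\bN_j(t)$. By the Cauchy--Schwarz inequality and $t-1\ge\kappa$,
\[
\Big\|\sum_j\bphi_j\Big\|^2\le M\sum_j\frac{\|\bphi_j\|^2}{M_j}\le(t-1)\mu\sum_j\frac{\|\bphi_j\|^2}{M_j}.
\]
Substituting $\bU(t-1)=\mu\be_j(t)-\bdel_j(t)$ in the $j$th cross term and using \eqref{eq:coco}, we get
\begin{align*}
\Big\|\sum_j\bphi_j\Big\|^2-2(t-1)\sum_j\bU(t-1)'\bphi_j
&\le(t-1)\sum_j\Big(2\|\bdel_j\|\,\|\bphi_j\|-\frac\mu{M_j}\|\bphi_j\|^2\Big)\\
&\le(t-1)\sum_j\frac{M_j}\mu\|\bdel_j\|^2 .
\end{align*}
The noise at step $t$ is orthogonal to all the other terms. Thus, for $t\ge T$,
\begin{equation}\label{eq:rec}
t^2\,\E\|\bU(t)\|^2\le(t-1)^2\,\E\|\bU(t-1)\|^2+\sigma^2+\kappa\beta(t)^2 .
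\end{equation}

\emph{Step 3: $Z$ is bounded.} For $T\le s\le t$ we have $\beta(s)\le\bar\beta:=9\epsilon_0MZ(t-1)+2\sigma$. Summing \eqref{eq:rec} gives $\sqrt t\rms{\bU(t-1)}\le C+\sqrt{2\kappa}\,\bar\beta$. By \eqref{eq:e} and \eqref{eq:delta},
\[
\sqrt t\rms{\be_i(t)}\le C+9(\sqrt2+1)\kappa^{3/2}\epsilon_0Z(t-1)\le C+\tfrac12Z(t-1).
\]
By induction, $Z(t)\le\max\{Z(T-1),2C\}$ for all $t$.

\emph{Step 4: the leading constant.} Now $\beta(t)^2\le C\ell(t)/t$, so \eqref{eq:rec} yields
\[
\E\|\bU(s)\|^2\le\frac{\sigma^2}s+\frac{CH(t)}{s^2}\qquad\text{for all }1\le s\le t .
\]
Let $\tau_0=t-\ell(t)$ and $\tau_j=\tau_{ij}(t)$. By \eqref{eq:e}, $\mu\be_i(t)=\bU(\tau_0)-\mathbf X-\mathbf Y$, where
\[
\mathbf X=\sum_j\frac1{\tau_j}\sum_{\tau_0<s\le\tau_j}\bN_j(s),\qquad
\mathbf Y=\sum_j\Big[\bP_j(\tau_j)-\bP_j(\tau_0)-\Big(1-\frac{\tau_0}{\tau_j}\Big)\bQ_j(\tau_0)\Big].
\]
The vector $\mathbf X$ is orthogonal to $\bU(\tau_0)$, and $\E\|\mathbf X\|^2\le4\sigma^2\ell(t)/t^2$. Since $1/\tau_0\le1/t+2\ell(t)/t^2$,
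\[
\E\|\bU(\tau_0)-\mathbf X\|^2\le\frac{\sigma^2}t+\frac{C\,(\ell(t)+H(t))}{t^2}\le\frac Ct .
\]
By \eqref{eq:P} and $\rms{\bQ_j(\tau_0)}\le\sigma_j/\sqrt{\tau_0}$, we have $\rms{\mathbf Y}\le C\ell(t)/t^{3/2}$. Subtracting $\mathbf Y$ therefore adds at most $C\ell(t)/t^2$ to the second moment, and the lemma follows.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:smooth}]
Let $t\in(t_k,t_{k+1}]$ with $k\ge3n^3$, and put $k'=k-2n^2\ge2n^3$. By Lemma~\ref{lem:token}, a tour of size $n$ starts in $(t_{k'},t_{k'+n(n-1)}]$ and ends by step $t_{k'+2n(n-1)}$. Its result, or a later one, has reached every node by step $t_k$. Hence $\bz_i(t)=\mu^{-1}\sum_j\bm_j(\tau_{ij}(t))$ with $t_{k'}<\tau_{ij}(t)\le t-1$, and these times do not depend on the samples. Since $t-t_{k'}\le(2n^2+1)B(t)$, we may take $\ell(t)=3n^2B(t)$. By hypothesis, $\ell(t)\le\epsilon_0t$ for all large $t$.

At any time, $\bz_i(t)$ is zero or is a sum of fewer than $t$ earlier vectors $\bm_j(\tau)$, divided by a number no smaller than the least positive $\mu_j$. Moreover, $\rms{\bg_j(t)}\le L+M_j\rms{\bz_j(t)}+\sigma_j$ and $\|\bz^*\|\le nL/\mu$. By induction, the errors over any fixed initial period are bounded in terms of the stated parameters. Lemma~\ref{lem:lag} now proves the theorem, after $C$ is enlarged to cover that period.
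\end{pf}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:p3}

During a gap, some node learns nothing about the samples of some other node. We quantify the loss with the van Trees inequality \cite{GL}, in the following form. If Gaussian observations have constant Fisher information $I$ about a location parameter, and the parameter has the prior density $c^{-1}\cos^2(\pi x/(2c))$ on $[-c,c]$, then every estimator has Bayes mean squared error at least $1/(I+\pi^2/c^2)$.

\begin{pf}[Proof of Theorem~\ref{thm:lower}]
Choose nodes $i$ and $j$ such that the union of the given graphs has no path from $j$ to $i$. Put $n_j=s$, and $n_l=t$ for $l\ne j$. Let $v_l=\sigma_l^2/n_l$ and $\bar V=\sum_lv_l$, so that $\bar V\ge V$. For $\bth\in[-c,c]^d$ with $c=L/\sqrt d$, take
\[
f_l(\bz)=\frac{\mu_l}2\|\bz\|^2-\frac{v_l}{\bar V}\bth'\bz ,
\]
with independent Gaussian noise of covariance $(\sigma_l^2/d)I$. Both assumptions hold, and $\bz^*=\bth/\mu$.

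Whatever the query point, a sample at node $l$ is equivalent to an observation of $(v_l/\bar V)\bth-\bN_l$. The nodes that cannot be reached from $j$ receive no message from the other nodes during steps $s+1,\ldots,t-1$. Thus $\bz_i(t)$ is a function of the first $n_l$ observations of each node $l$ and of independent randomness. These observations have Fisher information
\[
\sum_ln_l\frac{v_l^2}{\bar V^2}\frac d{\sigma_l^2}=\frac d{\bar V}
\]
about each coordinate of $\bth$. Give the coordinates independent priors as above, apply the van Trees inequality to each one conditionally on the others, and sum. This gives
\[
\mu^2\mathcal R(t)\ge\frac d{d/\bar V+\pi^2d/L^2}=\frac{\bar V}{1+\pi^2\bar V/L^2}.
\]
The right side increases with $\bar V$.
\end{pf}

\begin{pf}[Proof of Corollary~\ref{cor:iff}]
Taking $s=t-1$ in Theorem~\ref{thm:lower}, so that the union has no edges, shows that $\liminf_tt\,\mathcal R(t)\ge\sigma^2/\mu^2$ for every protocol. Sufficiency in (a) and (b) now follows from Theorems~\ref{thm:main} and~\ref{thm:smooth}, whose constants are uniform under Assumption~\ref{as:2}.

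For necessity, suppose first that $t_k<\infty=t_{k+1}$. Taking $s=t_k+1$ shows that $\mathcal R(t)$ does not tend to zero. If all $t_k$ are finite, take $s=t_k$ and $t=t_{k+1}$. Then $V\to0$, and
\[
\mu^2\,t_{k+1}\mathcal R(t_{k+1})\ge(1-o(1))\Big[\sigma^2+\sigma_{\min}^2\Big(\frac{t_{k+1}}{t_k}-1\Big)\Big].
\]
Both necessity claims follow.
\end{pf}

\section{Proof of Theorem \ref{thm:anon}}\label{sec:p4}

We need only replace the token by another way of averaging. Call a time interval a \emph{full slot} if it contains $n-1$ consecutive windows. The next lemma adapts the counting argument of \cite{DV} and \cite[Section 3.3]{Vig}. What matters here is that the number of slots does not depend on their lengths.

\begin{lemma}\label{lem:anon}
Given a common schedule of full slots, anonymous deterministic nodes that know their out-degrees can compute the exact average of their input vectors within $3n^3$ slots. Each message holds one input vector or at most two integers.
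\end{lemma}

\begin{pf}
If every node holds a key, all nodes can \emph{list} the distinct keys in $n+1$ slots. In each slot they flood the lexicographically largest key not yet listed, and an empty slot signals the end. They first list the inputs. This divides the nodes into numbered classes with known inputs.

In the next slot, each node broadcasts its class number at every step. For each class $a$, node $i$ computes $h_{ia}$: the number of messages it received from class $a$, minus the sum of its own out-degrees over the slot if it belongs to $a$. Every message sent is received, so $\sum_ih_{ia}=0$. For each $a$, the nodes list the keys $(\text{class of }i,\,h_{ia})$. If some class produces two keys, they split the classes by these keys and repeat the count. There are at most $n-1$ splits, so they use at most $(n+1)+n(1+n(n+1))\le3n^3$ slots.

When no class splits, all nodes know a matrix $S$ with $S_{ca}=h_{ia}$ for every $i$ in class $c$. Its off-diagonal entries are nonnegative, and it is irreducible because the slot contains a window. The vector of class sizes is a positive left null vector of $S$. By the Perron--Frobenius theorem, applied to $S$ plus a large multiple of the identity, the left null space is one-dimensional. The nodes thus know the relative sizes of the classes, and hence the average.
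\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:anon}]
(a) For $s\ge\rho$, the interval $(s,\rho^\rho s]$ is a full slot. The nodes first average the $\mu_i$. Each node then runs the scheme of Section~\ref{sec:p1} for the function $F/n$. A stage that begins at step $T_r$ consists of $T_r$ steps of sampling, as in the proof of Theorem~\ref{thm:main}, followed by $3\rho^3$ slots in which the medians are averaged. The ratio $T_{r+1}/T_r$ is a known constant $\Gamma$, and the nodes begin once $T_1\ge5J$. All of them obtain the same estimates, so they compute the same outputs, and Lemma~\ref{lem:cuts} gives the bound.

(b) The nodes maintain \eqref{eq:m} and work in consecutive cycles. The cycle that begins after step $T\ge1$ has $\omega$ slots of length $\omega\,b(2T)$, where $\omega=\lceil(T/b(2T))^{1/3}\rceil$. During it, the nodes try to average the pairs $(\bm_i(T),\mu_i)$ as in Lemma~\ref{lem:anon}, discarding messages of an unexpected type. At its end, they set $\bz_i$ to the ratio of the two averages. A node keeps its old estimate if it obtains no ratio, or if the norm of the ratio exceeds $T$ times the largest $\|\bm_j(T)\|$ that it has heard. This rule keeps second moments bounded over any fixed initial period.

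As $T\to\infty$, we have $\omega\to\infty$ and the cycle has length $o(T)$. Since $B(2T)=O(b(2T))$, every sufficiently late cycle has at least $3n^3$ slots, all of them full. The ratio is then exact, and it is accepted once $T\ge n/\mu$. Lemma~\ref{lem:lag} therefore applies with $\ell(t)=o(t)$.
\end{pf}

\section{An Example}\label{sec:example}

We show that Theorems~\ref{thm:main} and~\ref{thm:smooth} are false for stochastic gradient-push \cite{NO} with stepsize $p/t$. Take two nodes, $d=1$, any strongly convex quadratics, and independent noise equal to $\pm1$ with equal probabilities. Besides the self-loops, the edge $1\to2$ is always present. The edge $2\to1$ is present only at the times
\[
t_1=2,\qquad t_{k+1}=t_k+\lceil3\log_2t_k\rceil+2 .
\]
Thus $B(t)=O(\ln t)$.

The push-sum weight $y_1$ of node $1$ never exceeds $2$, and it is halved at every step without the edge $2\to1$. At $t=t_{k+1}-1$ we therefore have $y_1(t)\le2t_k^{-3}$, and the gradient-push update reads
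\[
z_1(t+1)=z_1(t)-\frac p{t\,y_1(t)}\,g_1(t).
\]
The averaged iterate $\widehat z_1(t+1)$ of \cite{NO} gives $z_1(t+1)$ the weight $2/(t+1)$, and its other terms do not depend on the noise at step $t$. Hence
\[
\E\big(\widehat z_1(t+1)-z^*\big)^2\ge\Big(\frac{p\,t_k^3}{t(t+1)}\Big)^2\to\infty\qquad\text{as }k\to\infty .
\]
On the same graphs, the running-average protocol has mean squared error at most $\sigma^2/(\mu^2t)+O((\ln t)^2/t^2)$.

\section{Conclusion}\label{sec:concl}

For strongly convex stochastic optimization, connectivity matters on a logarithmic time scale. The rate $O(1/t)$ survives exactly when the windows have bounded length on that scale. For smooth functions, the centralized constant survives exactly when their length on that scale tends to zero.

Several questions remain. We do not know whether Theorem~\ref{thm:main} can be achieved with messages of length polynomial in $d$, or what the best rate is when $t_{k+1}/t_k$ is unbounded. The token protocols stall if a seated node leaves the network for good, and a version that tolerates such failures would be useful. Finally, it is open whether anonymous deterministic nodes can attain the centralized constant with short messages and no prior bound $b(t)$ on the gaps.

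\end{document}
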